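# Bounded Losses Are No Easier: A Periodic Reduction and the Limits of Single-Point Decentralized Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for single-point decentralized learning, including those of SPADE-DFL, rest on uniformly bounded loss values. The standard lower bounds for randomized nonconvex optimization use objectives that grow at infinity. This paper shows that boundedness does not make stationary points easier to find. An explicit reduction turns arbitrary nonnegative smooth losses into bounded periodic ones. It acts separately at each client, uses two evaluations per query, and changes the dimension and the accuracy by constant factors. Consequently, finding an $\epsilon$-stationary point of a bounded function takes $\Theta(\epsilon^{-2})$ randomized queries in every fixed dimension $d\ge15$; the previous lower exponent was one. For $N$ clients with bounded losses, $T$ noisy values per client and $K$ rounds, we prove that every protocol has squared gradient norm $\Omega(\min\{1,(d^2/NT)^{1/3}+1/K\})$ when the budgets are polynomial in $d$. SPADE-DFL attains this bound on every fixed graph. Its $\Theta(T^{2/3})$ rounds can thus be reduced to $\Theta(T^{1/3})$, and no guarantee polynomial in $d$ has a smaller exponent.

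## I. Introduction

In derivative-free decentralized learning, clients evaluate their own losses and occasionally exchange messages. Wei et al. [1] study how far evaluations can substitute for exchanges. Their method, SPADE-DFL, reaches a stationarity and consensus error of $\mathcal O(T^{-1/3})$ with $T$ local updates and $\Theta(T^{2/3})$ rounds.

A single-point estimator multiplies a random direction by an observed loss value [2], [3]. Its analysis therefore needs a uniform bound on those values. Wei et al. secure this bound through losses that are bounded on the whole parameter space.

Standard lower bounds do not cover this class. To control algorithms that may query anywhere, they add a term that grows at infinity [4]–[6]. A bounded function has no such protection. It has approximate minima and maxima within distance $\mathcal O(1/\epsilon)$ of every point, and an algorithm may return any of them, or a saddle. For randomized algorithms on bounded functions, the best lower bound known to us has exponent one in $1/\epsilon$ [7], against exponent two for gradient descent. This leaves a basic question. *Can an algorithm exploit uniformly bounded losses to save queries or communication?*

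Capping a hard function does not settle the question, because the cap creates false stationary points. We remove them with one circular variable, whose derivative stays large wherever the cap is active. We then place copies of the capped function and of its negative on a torus, so that every stationary point solves the original problem. The main contributions are as follows.

1. **A reduction from unbounded to bounded losses.** Nonnegative smooth losses on $\mathbb R^d$ reduce to bounded periodic losses on $\mathbb R^{6d+2}$, at every accuracy $\epsilon\le1/(2\sqrt d)$ and with constants independent of $d$. Dimension $2d+1$ suffices if the constants may depend on $d$. This raises the lower exponent for bounded functions from one to the optimal two, in fixed dimension.

2. **A lower bound under the assumptions of SPADE-DFL.** A periodic hard family forces error $\Omega((d^2/NT)^{1/3}+1/K)$ for all randomized protocols with polynomial budgets, even with unlimited messages. The local losses differ from their average by at most $1/K$ at every point.

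3. **The optimal local training length.** SPADE-DFL keeps its $T^{-1/3}$ rate with $\Theta(T^{2/3})$ local updates per round, compared with $\Theta(T^{1/3})$ in [1]. It then matches the lower bound in $d$, $T$ and $K$.

Section II reviews earlier work, Section III gives the model and the constructions, and Section IV states the results. Section V concludes. The main proofs are in the appendices.

## II. Related Work

### A. Stationary Points of Bounded Functions

The zero-chain of Carmon et al. [4] is bounded and gives an $\Omega(\epsilon^{-2})$ bound for deterministic algorithms in high dimension. Its extension to randomized algorithms adds a quadratic term, as does the stochastic bound of Arjevani et al. [5]. Ou, Paudice and Wang [8] and Zhou, Liu and Suzuki [9] recently obtained exponent two in fixed dimension. Their function classes bound the initial gap but not the range.

The closest work is that of Hollender and Zampetakis [7]. They build a periodic planar function with mirrored hard regions for minima and maxima. They prove a deterministic $\Omega(1/\epsilon)$ bound and note a randomized extension with logarithmic loss. Their PLS-completeness theorem also relates unbounded and bounded instances, but does not preserve the accuracy up to constants. We borrow the use of periodicity and of a mirrored copy.

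### B. Lower Bounds for Function Values

Shamir [10] established the $d^2$ cost of noisy values in convex optimization. For nonconvex problems with reusable samples, joint bounds in dimension and accuracy were proved by Zhang et al. [11] on balls and by Xia and Yuan [6] on the whole space. The latter use gated stages with separate estimation costs, nest them recursively, and simulate the algorithm on a known prefix. Our noisy lower bound shares this architecture, but uses periodic blocks in place of their radial confinement.

### C. Communication and Local Training

Alternating the links of a chain between clients is the standard source of round lower bounds [12]. Lu and De Sa [13] apply it to zero-respecting nonconvex methods. First-order local methods with bias correction attain a $1/K$ term [14], [15]. Our analysis of SPADE-DFL uses the usual shift of the dual variable by the local gradients. Table I compares the lower bounds.

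**Table I.** Lower bounds for gradient norm $\epsilon$, ignoring logarithms.

| Result | Bounded losses | Randomized | Dimension | Oracle | Bound |
|---|---|---|---|---|---|
| [4] | ✓ | | poly$(1/\epsilon)$ | exact | $\epsilon^{-2}$ |
| [4] | | ✓ | poly$(1/\epsilon)$ | exact | $\epsilon^{-2}$ |
| [6] | | ✓ | $\ge\epsilon^{-2}$ | reusable samples | $d\epsilon^{-4}$ |
| [7] | ✓ | ✓ (remark) | 2 | exact | $\epsilon^{-1}$ |
| [8], [9] | | ✓ | 6, 7 | exact | $\epsilon^{-2}$ |
| **Corollary 1** | ✓ | ✓ | 13 | exact | $\epsilon^{-2}$ |
| **Theorem 2** | ✓ | ✓ | $\ge\epsilon^{-c}$, any $c>0$ | noisy values | $d^2\epsilon^{-6}$ queries, $\epsilon^{-2}$ rounds |

## III. Problem Formulation and Methodology

### A. Problem Formulation

There are $N$ clients on a fixed connected graph with Laplacian $L_{\mathcal G}$. Client $i$ holds $f_i:\mathbb R^d\to\mathbb R$, and $F=N^{-1}\sum_if_i$. A point is $\epsilon$-stationary if $\|\nabla F\|\le\epsilon$ there. A function is $L$-smooth if its gradient is $L$-Lipschitz. Let $\mathcal B_d$ be the set of 1-smooth functions from $\mathbb R^d$ to $[-1,1]$. We compare two classes of losses.

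**Assumption 1 (Bounded losses).** *Every $f_i$ belongs to $\mathcal B_d$.*

**Assumption 2 (Nonnegative losses).** *Every $f_i$ is nonnegative and 1-smooth, and $F(0)\le1$.*

Noisy evaluations are modeled as follows.

**Assumption 3 (Noisy values).** *A query at $x$ returns $f_i(x)+\zeta$. Given the past and the query, $\zeta$ has mean zero and variance at most one.*

Assumptions 1 and 3 imply the query-moment condition of [1] with $M_2=2$.

A *$(T,K)$-protocol* has $K+1$ phases of adaptive local queries, separated by $K$ exchanges. Each client makes at most $T$ queries on every run. Query points, messages and shared randomness are unrestricted. The output $\hat x$ may depend on everything that any client has seen.

Nonprivate SPADE-DFL is such a protocol, with $T=K\tau$. By [1, Lemma 2], its stacked iterates satisfy

$$
\begin{aligned}
\phi_k^{t+1}&=\phi_k^t-\eta\big(v_k^t+\mu\beta(\rho L_{\mathcal G}x_k+\lambda_k)\big),\qquad \phi_k^0=x_k,\\
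x_{k+1}&=\phi_k^\tau,\qquad \lambda_{k+1}=\lambda_k+\tfrac\rho2L_{\mathcal G}x_k,
\end{aligned}\tag{1}
$$

from a common initial model and $\lambda_0=0$. With one component per client and $u$ uniform on the unit sphere, the direction is $v_{i,k}^t=d\,u\,(f_i(\phi_{i,k}^t+\mu u)+\zeta)$. Its conditional mean is $\mu$ times the average of $\nabla f_i$ over a ball of radius $\mu$ [2]. Hence

$$
\big\|\mathbb E[v_{i,k}^t\mid\text{past}]-\mu\nabla f_i(\phi_{i,k}^t)\big\|\le\mu^2,\qquad \mathbb E\|v_{i,k}^t\|^2\le18d^2.\tag{2}
$$

The memory estimator for several components in $\mathcal B_d$ has the same conditional mean and also satisfies (2) [1, Lemma 1].

Let bars denote network averages, and let $\Pi$ subtract the average. The criterion of [1] is

$$
\mathcal S_K=\frac1T\sum_{k<K}\sum_{t<\tau}\mathbb E\|\nabla F(\bar\phi_k^t)\|^2+\frac1{KN}\sum_{k<K}\mathbb E\|\Pi x_k\|^2 .
$$

It is at least $\mathbb E\|\nabla F(\hat x)\|^2$ when $\hat x$ is a uniformly chosen $\bar\phi_k^t$.

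Throughout, $S$ is a fixed nondecreasing $C^\infty$ function with $S=0$ on $(-\infty,0]$, $S=1$ on $[1,\infty)$ and $S'\le2$. We write
$$\|g\|_*=\max\{\sup|g|,\ \sup\|\nabla g\|,\ \operatorname{Lip}(\nabla g)\}.$$
We repeatedly use that a nonnegative $L$-smooth function satisfies

$$
\|\nabla g\|^2\le2Lg.\tag{3}
$$

Other symbols are local to the construction in which they appear.

### B. Capping Without False Stationary Points

Fix $0<\epsilon\le1/2$ and set $r(y)=\epsilon\sqrt{1+\|y\|^2}$. Call a smooth function $\psi$ a *cap* if $0\le\psi'\le1$, $|\psi''|\le2$, $\psi(t)=t$ for $t\le12N$, and $\psi$ is constant on $[15N,\infty)$. One example is

$$
\psi(t)=\int_0^t\big(1-S(u-12N-1)\big)\,du.\tag{4}
$$

Given a cap, put $\ell_i=\psi(f_i+r)$ and define four levels, indexed modulo four:

$$
z_{i,0}=\ell_i+11,\qquad z_{i,1}=2\ell_i,\qquad z_{i,2}=9+30N\,S(2\|y\|-1),\qquad z_{i,3}=10 .
$$

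A new variable $s=j+t$, with $j\in\mathbb Z$ and $t\in[0,1]$, visits them cyclically:

$$
h_i(y,s)=r(y)+(1-S(t))\,z_{i,j}(y)+S(t)\,z_{i,j+1}(y)+t-S(t).\tag{5}
$$

The derivative in $s$ can be small only where the level rises by less than one. The levels are chosen so that this never happens on the two arcs that mix the loss with a known function.

**Lemma 1.** *Under Assumption 2, $\|h_i-r\|_*\le C_N$, where $C_N$ depends only on $N$. The average $h=N^{-1}\sum_ih_i$ has the following properties.*

*(i) At every point, $\langle y,\nabla_yh\rangle\ge-(15N/\epsilon)\|\nabla_yh\|$.*

*(ii) If $|\partial_sh(y,s)|<1$, then either $\|\nabla F(y)\|\le\|\nabla_yh\|+2\epsilon$, or both $\langle y,\nabla_yh\rangle\ge0$ and $\|\nabla_yh\|\ge\epsilon/3$.*

### C. The Periodic Reduction

The function $h$ still grows through $r$. To remove this growth, start from $-\sum_j\cos q_j$. At each of its critical points, at least half of the coordinates are at a minimum or at least half are at a maximum. We run $h$ on coordinates of the first kind and $-h$ on those of the second. Since the half varies, we need an erasure-robust frame [16].

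**Lemma 2.** *For $n\in\{2d-1,6d\}$ there are $U\in\mathbb R^{n\times d}$ with $\|U\|\le1$ and constants $0\le\theta<1/2$ and $0<\kappa\le1$ such that*

$$
\sum_{j\in J}(Up)_j^2\ge\kappa^2\|p\|^2\qquad\text{for all }p\in\mathbb R^d\text{ and all }J\text{ with }|J|>\theta n .
$$

*For $n=6d$, both constants are absolute.*

Set $\delta=e^{-24/\kappa^2}$ and $\theta'=(1-2\theta)/4$. Define smooth $2\pi$-periodic functions on $|q|\le\pi$ by

$$
w(q)=S\Big(\frac{\log|q|}{\log\delta}\Big),\qquad \varphi(q)=w(q)\sin q,\qquad b(q)=S\Big(\frac{\cos q-\cos\delta}{1-\cos\delta}\Big),
$$

with $w(0)=1$. Algorithm 1 uses $R=\omega/\epsilon$ and three large constants $\omega,\Omega,\Lambda$, which are fixed in Appendix B.

> **Algorithm 1.** The periodic loss $g_i$ at $X=(x,s^+,s^-)\in\mathbb R^{n+2}$
>
> 1. Set $q_j^+=\sqrt n\,x_j/R$ and $q_j^-=q_j^+-\pi$.
> 2. Set $y^\pm=(R/\sqrt n)\,U^\top\big(\varphi(q_j^\pm)\big)_{j\le n}$.
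> 3. Set $\nu^\pm=n^{-1}\sum_jb(q_j^\pm)$ and $\chi^\pm=S\big((\nu^\pm-\theta)/\theta'\big)$.
> 4. Query $f_i(y^+)$ and $f_i(y^-)$, and return
> $$g_i(X)=\frac1\Lambda\Big[-\frac\Omega n\sum_j\cos q_j^++\chi^+h_i(y^+,s^+)-\chi^-h_i(y^-,s^-)\Big].$$
>
> The decoded point $\hat y(X)$ is $y^+$ if $\nu^+\ge\nu^-$, and $y^-$ otherwise.

### D. A Periodic Chain

The cap is nonlinear and does not preserve Gaussian noise. For noisy values we therefore build a periodic hard family directly.

A *block* of dimension $b$ has a secret $\vartheta\in[0,2\pi)^b$. For $y\in\mathbb R^b$, put $c_l=\cos(\sqrt b\,y_l-\vartheta_l)$ and

$$
\begin{gathered}
P=\frac1b\sum_lc_l,\qquad V=\frac1b\sum_lc_l^2,\qquad\gamma=S(10V-7),\\
D=2000\big[(V+3P-0.6)_+^3-(V-3P-0.6)_+^3\big].
\end{gathered}
$$

These are $C^2$ functions whose norms $\|\cdot\|_*$ are bounded by an absolute constant. The gate $\gamma$ equals one near every critical point of $P$, whatever its index. Call $y$ *quiet* if $V+3|P|<0.6$. At a quiet point, $\gamma=D=0$.

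**Lemma 3.** *(i) Let $a\ge0$, $A\ge\max\{1,|s|\}$ and $\gamma(y)<1$. If $a\ge1$ or $\gamma(y)>0$, then $\|a\nabla P+A\nabla D+s\nabla\gamma\|^2\ge1/5$ at $y$.*

*(ii) For a uniform secret, a fixed point fails to be quiet with probability at most $2e^{-b/1800}$.*

Fix integers $m,n,n_0\ge1$. We define an objective $H$ and a gate $E$ recursively. At level zero, $(H,E)=(P+D,\gamma)$ for one *large* block of dimension $n$.

At level $t\ge1$, take $2m$ pairs $(H_j,E_j)$ of level $t-1$. They have separate secrets and share one variable $z$. Take also $2m$ *small* blocks $(P_j,D_j,\gamma_j)$ on new variables $y_j\in\mathbb R^{n_0}$. Define the selectors $\sigma_j=(1-\gamma_j)\prod_{l<j}\gamma_l$ and

$$
\begin{aligned}
\tilde H&=\sum_{j=1}^{2m}\sigma_j\big[H_j(z)+E_j(z)P_j(y_j)\big]+A_t\sum_{j=1}^{2m}D_j(y_j),\\
\tilde E&=S\Big(\frac1m\sum_{j=1}^{2m}\gamma_j-1\Big),\qquad H(x)=\frac{\tilde H(\sqrt m\,x)}m,\qquad E(x)=\tilde E(\sqrt m\,x).
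\end{aligned}\tag{6}
$$

Both functions are periodic on $\mathbb R^{n+2tmn_0}$.

**Lemma 4.** *There are constants $A_t,\Lambda_t\ge1$, depending only on $t$, such that $\|H\|_*,\|E\|_*\le\Lambda_t$ at level $t$, and*

$$
\|\nabla H(x)+s\nabla E(x)\|^2\ge\frac1{5m^t}\qquad\text{whenever }|s|\le1\text{ and }E(x)<1 .
$$

## IV. Theoretical Analysis

### A. Bounded and Unbounded Losses

The main theorem states that every approximate stationary point of the periodic problem solves the original one.

**Theorem 1 (Periodic reduction).** *Let $N,d\ge1$, $0<\epsilon\le1/(2\sqrt d)$ and $d'\in\{2d+1,6d+2\}$. Under Assumption 2, the losses $g_i$ of Algorithm 1 with $n=d'-2$ belong to $\mathcal B_{d'}$ and are periodic in every coordinate. Their average $G$ satisfies*

$$
\|\nabla G(X)\|\le\epsilon/C\quad\Longrightarrow\quad\|\nabla F(\hat y(X))\|\le C\epsilon\qquad\text{for all }X\in\mathbb R^{d'}.
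$$

*For $d'=6d+2$, the constant $C$ depends only on $N$. For $d'=2d+1$, it depends only on $N$ and $d$.*

*Proof:* See Appendix B. ∎

**Remark 1.** The maps $y^\pm$ and $\hat y$ do not depend on the losses, and $g_i$ depends only on $f_i$. Thus any exact-oracle protocol for bounded losses gives one for nonnegative losses. It uses twice as many queries and has the same rounds, message lengths and client-level privacy guarantee.

Now let $N=1$. Consider 1-smooth functions on $\mathbb R^d$ with $f(0)-\inf f\le1$. Let $\mathsf Q_d(\epsilon)$ be the least worst-case expected number of exact value-and-gradient queries that finds an $\epsilon$-stationary point with probability $2/3$. Define $\mathsf Q_d^{\rm per}(\epsilon)$ in the same way for the periodic members of $\mathcal B_d$. We use three known bounds:

- $\mathsf Q_7(\epsilon)=\Omega(\epsilon^{-2})$ [9].
- $\mathsf Q_6(\epsilon)=\tilde\Omega(\epsilon^{-2})$ [8, Theorem 4].
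- The deterministic analogue of $\mathsf Q_4(\epsilon)$ is $\tilde\Omega(\epsilon^{-2})$ [8, Theorem 4].

**Corollary 1 (Bounded functions in fixed dimension).** *With the parameters of Theorem 1,*
$$\mathsf Q_d(C\epsilon)\le1+2\,\mathsf Q_{d'}^{\rm per}(\epsilon/C).$$
*Hence $\mathsf Q_d^{\rm per}(\epsilon)$ is $\Theta(\epsilon^{-2})$ for every fixed $d\ge15$ and $\tilde\Theta(\epsilon^{-2})$ for $d\ge13$. The deterministic complexity is $\tilde\Theta(\epsilon^{-2})$ for $d\ge9$.*

*Proof:* Query $f(0)$ and apply Theorem 1 to $f-f(0)+1$. Two queries to $f$ give the value and gradient of the periodic function. The simulation is deterministic, so the inequality holds for both kinds of algorithm. Take $d'=2d+1$ with $d=7,6,4$, and add unused coordinates for higher dimensions. Gradient descent gives the upper bounds. ∎

### B. A Lower Bound for Single-Point Protocols

The periodic chain limits every protocol under the assumptions of [1].

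**Theorem 2 (Queries and rounds).** *For every integer $p\ge1$ there are $c_p,d_p>0$ with the following property. Let $d\ge d_p$, $N\ge2$, $NT\le d^p$ and $1\le K\le d^p$, and let the query noises be independent standard Gaussians. For every $(T,K)$-protocol there are periodic losses $f_i\in\mathcal B_d$ with $\sup_x|f_i(x)-F(x)|\le1/K$ and*

$$
\mathbb E\|\nabla F(\hat x)\|^2\ge c_p\min\Big\{1,\ \Big(\frac{d^2}{NT}\Big)^{1/3}+\frac1K\Big\}.
$$

*Proof:* See Appendix C. ∎

**Remark 2.** If $\sup|f_i-F|\le\varsigma$, then (3), applied to $f_i-F+\varsigma$, gives $\|\nabla f_i-\nabla F\|^2\le8\varsigma$. When $\varsigma$ is a small multiple of $\epsilon^2$, one client can therefore find an $\epsilon$-stationary point alone. When it is a large multiple, Theorem 2 already requires $\Omega(\epsilon^{-2})$ rounds.

### C. Attainment by SPADE-DFL

The drift term $\tau^2/T$ in [1] can be replaced by $\tau/T=1/K$. The query noise accumulates as a martingale, and the dual variable cancels the differences between local gradients.

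**Theorem 3 (Long local stages).** *Suppose Assumptions 1 and 3 hold. Put $\alpha=\eta\mu$, and fix $\rho>0$ and $a=\tau\alpha\beta$ with $0<a\rho\|L_{\mathcal G}\|<8/3$. There are $c,C>0$, depending only on the graph, $a$ and $\rho$, such that $\tau\alpha\le c$ implies*

$$
\mathcal S_K\le C\Big(\frac1{T\alpha}+\mu^2+\frac{d^2\alpha}{\mu^2}\Big).
$$

*In particular, $\alpha=\min\{(dT)^{-2/3},c/\tau\}$ and $\mu=(d^2\alpha)^{1/4}$ give $\mathcal S_K=\mathcal O\big((d^2/T)^{1/3}+1/K\big)$.*

*Proof:* See Appendix D. ∎

### D. Communication and Query Complexity

Theorems 2 and 3 together determine the minimax error.

**Corollary 2.** *Fix $p$ and a graph with $N\ge2$. Let $d\ge d_p$, $T=K\tau$ and $d^2\le T\le d^p/N$. Under Assumptions 1 and 3, the minimax value of $\mathbb E\|\nabla F(\hat x)\|^2$ over $(T,K)$-protocols is*

$$
\Theta\big((d^2/T)^{1/3}+1/K\big),
$$

*and SPADE-DFL attains it.*

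Since $p$ is arbitrary, no protocol guarantees error $\operatorname{poly}(d)\,T^{-1/3-c}$ for any $c>0$. Likewise, none guarantees $\operatorname{poly}(d)\,T^{-1/3}$ with $\mathcal O(T^{1/3-c})$ rounds. Both statements follow by taking $T=d^{p-1}$ with $p$ large.

For a tolerance $\varepsilon_{\rm stat}$ on $\mathcal S_K$, the $\mathcal O(\varepsilon_{\rm stat}^{-3})$ updates of [1] are thus optimal in this sense. Their $\mathcal O(\varepsilon_{\rm stat}^{-2})$ rounds improve to the optimal $\mathcal O(\varepsilon_{\rm stat}^{-1})$.

The reduction also extends SPADE-DFL to unbounded losses, such as least squares.

**Corollary 3.** *Fix the graph, suppose Assumption 2 holds, and let $\epsilon\le1/(2\sqrt d)$. Let the query noises be independent with a common centered law on $[-1,1]$. Run SPADE-DFL through Algorithm 1 with $n=6d$, and decode a uniformly chosen averaged iterate. With $\mathcal O(d^2\epsilon^{-6})$ evaluations per client and $\mathcal O(\epsilon^{-2})$ rounds, the result is $\mathcal O(\epsilon)$-stationary for $F$ with probability at least $2/3$.*

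*Proof:* For $\psi$ in (4), the function $\bar\psi(t)=\mathbb E\psi(t+\zeta)$ is again a cap. Algorithm 1 is affine in the two capped values. On noisy inputs it therefore returns an unbiased evaluation of the loss built from $\bar\psi$. This evaluation lies in $[-1,1]$ after enlarging $\Lambda$. Apply Theorem 3, Markov's inequality and Theorem 1. ∎

## V. Conclusion

Up to constant factors in dimension and accuracy, bounded periodic losses are as hard as arbitrary nonnegative smooth losses. Under the boundedness condition of SPADE-DFL, the rate $T^{-1/3}$ is optimal among guarantees polynomial in the dimension, and $T^{1/3}$ is the right number of rounds.

Several questions remain open. The constants in Theorem 1 are large, and its proof needs $\epsilon=\mathcal O(d^{-1/2})$. We do not know the smallest dimension in which bounded functions have query exponent two. Theorem 2 does not cover budgets that are superpolynomial in $d$, and we have not examined whether the privacy error terms of [1] are tight.

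## Appendix A. The Capped Loss

*Proof of Lemma 1:* A cap satisfies $0\le\psi(t)\le\min\{t,15N\}$ for $t\ge0$. Its derivatives vanish at $f_i+r$ unless $f_i\le15N$, and there $\|\nabla f_i\|^2\le30N$ by (3). Also $\|\nabla r\|\le\epsilon$ and $\|\nabla^2r\|\le\epsilon$. The chain rule therefore bounds $\|\ell_i\|_*$ in terms of $N$.

Since $S$ is flat at $0$ and $1$, the function $h_i-r$ is a combination of the four levels with smooth periodic weights, plus a smooth periodic function of $s$. This proves the norm bound.

The average $h$ is given by (5) with the averaged levels $z_j$, in which $\ell=N^{-1}\sum_i\ell_i$ replaces $\ell_i$.

For (i), suppose $\|y\|\ge15N/\epsilon$. Then $\nabla\ell=0$, so $\nabla_yh$ is a nonnegative multiple of $y$. For smaller $\|y\|$, use the Cauchy–Schwarz inequality.

For (ii), differentiate (5):

$$
\partial_sh=1+(z_{j+1}-z_j-1)S'(t).
$$

Thus $|\partial_sh|<1$ implies $z_{j+1}<z_j+1$. On the unit ball, (3) gives $F\le1+\sqrt2+\frac12<3$, and $r\le1$, so $\ell\le4$ there. Consider $j$ modulo four.

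- If $j=1$, then $z_2\ge9\ge2\ell+1$ on the unit ball and $z_2=9+30N\ge2\ell+1$ outside it. This case cannot occur.
- If $j=3$, then $z_0\ge11=z_3+1$. This case cannot occur either.
- If $j=0$, then $\ell<12$, so every $\ell_i<12N$ and no cap is active. Hence $\nabla_yh=\nabla r+(1+S(t))(\nabla F+\nabla r)$, which gives the first alternative.
- If $j=2$, then $z_2>9$, so $\|y\|>1/2$. Both $\nabla r$ and $\nabla z_2$ are nonnegative multiples of $y$, and $\|\nabla r\|\ge\epsilon/\sqrt5$. This gives the second alternative. ∎

## Appendix B. Frames and the Periodic Reduction

*Proof of Lemma 2:* For $n=2d-1$, take a Vandermonde matrix with distinct nodes, scaled to norm one, and $\theta=(d-1)/n$. Any $d$ rows are independent, so a suitable $\kappa$ exists.

For $n=6d$, take $\theta=1/3$ and $U=\Gamma/(8\sqrt d)$, where $\Gamma$ has independent standard Gaussian entries. Since $\mathbb E\|\Gamma\|\le\sqrt{6d}+\sqrt d$, we have $\|U\|\le1$ with probability greater than $1/2$. For a unit vector $p$ and $|J|=2d$, bounding the Gaussian density by its maximum gives

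$$
\Pr\big(\|(Up)_J\|\le2\kappa\big)\le\frac{(128\kappa^2d)^d}{d!}\le(128e\kappa^2)^d .
$$

Take a union bound over at most $64^d$ sets $J$ and a $\kappa$-net of the sphere of size at most $(3/\kappa)^d$. For $\kappa=10^{-6}$, the total is below $1/2$. Some $U$ with $\|U\|\le1$ thus has $\|(Up)_J\|>2\kappa$ on the net, and hence $\|(Up)_J\|\ge\kappa$ on the sphere. ∎

*Proof of Theorem 1:* Angles are taken modulo $2\pi$. The function $w$ equals one for $|q|\le\delta$, vanishes for $|q|\ge1$, and satisfies $|w'(q)\sin q|\le\kappa^2/12$. Consequently

$$
|\varphi'|\le2,\qquad w\varphi'\ge-\frac{\kappa^2}{12},\qquad w\varphi'\ge\frac12\ \text{ on }|q|\le\delta,\qquad w(q)\varphi'(q\pm\pi)=0.\tag{7}
$$

The function $b$ vanishes unless $|q|<\delta$. Put $C_\delta=2/(1-\cos\delta)$. The bound $S'\le2$ gives

$$
|b'(q)|\le C_\delta|\sin q|,\qquad b(q)+b(q-\pi)\ge1-C_\delta\sin^2q.\tag{8}
$$

**Constants and regularity.** Choose $\omega\ge1$ so that

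$$
C_\delta\Big(\frac{10^3N}{\kappa^2\omega}\Big)^2\le2\theta'.\tag{9}
$$

We have $\|y^\pm\|\le R$, so $|h_i(y^\pm,s^\pm)|\le\bar h:=C_N+1+\omega$. Choose $\Omega=\max\{\omega^2,\,8C_\delta\bar h/\theta'\}$.

The functions $n^{-1}\sum_j\cos q_j^+$ and $\nu^\pm$ have gradients of norm $\mathcal O(1/R)$ and diagonal Hessians of norm $\mathcal O(1/R^2)$. The Jacobian of $y^\pm$ is $U^\top\operatorname{diag}(\varphi'(q_j^\pm))$. Its norm is at most two and its Lipschitz constant is at most $\sup|\varphi''|\sqrt n/R$. Here $\sqrt n/R\le2$, because $\epsilon\le1/(2\sqrt d)$.

By Lemma 1, the bracket in Algorithm 1 therefore has $\|\cdot\|_*\le\Lambda$ for some $\Lambda$ depending only on $N,\theta,\kappa$. Thus $g_i\in\mathcal B_{d'}$. Periodicity is immediate.

**The stationarity equation.** Suppose $\Lambda\|\nabla G(X)\|\le\kappa^2\epsilon/40$. Put $e=\Lambda\nabla_xG(X)$ and $p^\pm=\chi^\pm\nabla_yh(y^\pm,s^\pm)$. By (8) and the choice of $\Omega$, the terms containing $\nabla\chi^\pm$ can be absorbed into the derivative of the cosine sum, coordinate by coordinate. This gives

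$$
e_j=\frac{\Omega_j\sin q_j^+}{R\sqrt n}+\varphi'(q_j^+)(Up^+)_j-\varphi'(q_j^-)(Up^-)_j,\qquad\frac\Omega2\le\Omega_j\le\frac{3\Omega}2.\tag{10}
$$

Multiply (10) by $(\Omega/\Omega_j)\,w(q_j^+)(Up^+)_j$ and sum over $j$. The last term vanishes by (7), so

$$
\frac\Omega{R^2}\langle y^+,p^+\rangle+\sum_j\frac\Omega{\Omega_j}(w\varphi')(q_j^+)\,(Up^+)_j^2\le2\|e\|\|p^+\| .
$$

If $p^+\ne0$, then $\nu^+>\theta$, so more than $\theta n$ coordinates have $|q_j^+|<\delta$. By Lemma 2 and (7), these coordinates contribute at least $\kappa^2\|p^+\|^2/3$ to the sum. The others contribute at least $-\kappa^2\|p^+\|^2/6$. Since $\sin q_j^-=-\sin q_j^+$, the same argument applies to $-e$ with the signs exchanged. Hence

$$
\frac\Omega{R^2}\langle y^\pm,p^\pm\rangle+\frac{\kappa^2}6\|p^\pm\|^2\le2\|e\|\|p^\pm\|.\tag{11}
$$

**One copy is fully active.** We have $\|e\|\le\epsilon\le\Omega/(\omega R)$. Lemma 1(i) and (11) yield

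$$
\|p^\pm\|\le\frac6{\kappa^2}\Big(2\|e\|+\frac{15N\Omega}{\omega R}\Big)\le\frac{102N}{\kappa^2\omega}\cdot\frac\Omega R.\tag{12}
$$

Substituting this into (10) gives

$$
\Big(\frac1n\sum_j\sin^2q_j^+\Big)^{1/2}\le\frac{2R}\Omega\big(\|e\|+2\|p^+\|+2\|p^-\|\big)\le\frac{10^3N}{\kappa^2\omega}.
$$

By (8) and (9), $\nu^++\nu^-\ge1-2\theta'$. The larger of the two is at least $\frac12-\theta'=\theta+\theta'$. The sign chosen by the decoder therefore has $\chi=1$.

**Decoding.** For that sign, $p=\nabla_yh$ and $|\partial_sh|\le\Lambda\|\nabla G\|<1$, so Lemma 1(ii) applies. Its second alternative and (11) would give $\|e\|\ge\kappa^2\epsilon/36$, a contradiction. The first alternative and (12) give

$$
\|\nabla F(\hat y(X))\|\le\Big(\frac{102N\Omega}{\kappa^2\omega^2}+2\Big)\epsilon .
$$

All constants depend only on $N,\theta,\kappa$, so Lemma 2 completes the proof. ∎

## Appendix C. Query and Round Lower Bounds

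*Proof of Lemma 3:* We have $\|\nabla P\|^2=1-V$ and $\partial_lV=2c_l\partial_lP$. Hence $\partial_lD=k_l\partial_lP$, where

$$
k_l=6000\big[(V+3P-0.6)_+^2(3+2c_l)+(V-3P-0.6)_+^2(3-2c_l)\big]\ge6000(V-0.6)_+^2 .
$$

Also $\partial_l\gamma=20c_lS'(10V-7)\,\partial_lP$. The $l$th coordinate of $a\nabla P+A\nabla D+s\nabla\gamma$ is thus a multiple of $\partial_lP$.

If $V\le0.7$, then $\gamma=0$ and the multiplier is at least $a\ge1$. If $V>0.7$, it is at least $60A-40|s|\ge1$. Finally, $\gamma<1$ implies $1-V>1/5$. This proves (i).

The variables $c_l^2\pm3c_l$ lie in $[-2,4]$ and have mean $1/2$. Hoeffding's inequality, applied for each sign, proves (ii). ∎

*Proof of Lemma 4:* We first show that, for $C^2$ functions $u_j$ and an absolute constant $C$,

$$
\Big\|\sum_j\sigma_ju_j\Big\|_*\le C\max_j\|u_j\|_*.\tag{13}
$$

Take constants $|a_j|\le1$ and put $W=\sum_j\sigma_ja_j$. Consider independent bits with means $\gamma_j$. Then $W$ is the expected value of $a_j$ at the first zero bit, with value zero if there is none. It is multilinear in the $\gamma_j$, and for $j<l$,

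$$
|\partial_{\gamma_l}W|\le2\varpi_l,\qquad|\partial_{\gamma_j}\partial_{\gamma_l}W|\le2\varpi_{jl},\qquad\text{where }\ \varpi_l=\prod_{i<l}\gamma_i,\quad\varpi_{jl}=\prod_{i<l,\,i\ne j}\gamma_i .\tag{14}
$$

The sums $\sum_l\varpi_l(1-\gamma_l)$ and $\sum_{j<l}\varpi_{jl}(1-\gamma_j)(1-\gamma_l)$ are at most one. Indeed, their terms are the probabilities of the possible positions of the first zero and of the first two zeros.

By (3), $\|\nabla\gamma_l\|^2\le C(1-\gamma_l)$. Hence $\|\nabla W\|$ and the Frobenius norm of the off-diagonal part of the block Hessian of $W$ are bounded. The diagonal blocks are $\partial_{\gamma_l}W\,\nabla^2\gamma_l$ and have bounded operator norm. Thus $\|W\|_*\le C$.

Now differentiate $\sum_j\sigma_ju_j$ at most twice along a unit vector. Each resulting sum is a derivative of some $W$ whose coefficients are the values or derivatives of the $u_j$ at the given point. This proves (13).

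We proceed by induction on $t$. Level zero follows from Lemma 3(i). At level $t$, set $A_t=2\Lambda_{t-1}+4$.

The first sum in $\tilde H$ is controlled by (13). The sums $\sum_jD_j$ and $\sum_j\gamma_j$ have values $\mathcal O(m)$, gradients of norm $\mathcal O(\sqrt m)$ and block-diagonal Hessians of norm $\mathcal O(1)$. The rescaling in (6) therefore gives a bound $\Lambda_t$ independent of $m,n,n_0$.

For the gradient bound, note that $\nabla H+s\nabla E=m^{-1/2}\nabla(\tilde H+sm\tilde E)$. By (14), the $y_j$-gradient of $\tilde H+sm\tilde E$ is

$$
\sigma_jE_j\nabla P_j+A_t\nabla D_j+s_j\nabla\gamma_j,\qquad|s_j|\le2(\Lambda_{t-1}+1)+2=A_t .
$$

If $\tilde E<1$, there is a first index $j$ with $\gamma_j<1$. There are three cases.

- If $\gamma_j>0$, Lemma 3(i) bounds the squared $y_j$-gradient below by $1/5$.
- If $\gamma_j=0$ and $E_j=1$, then $\sigma_jE_j=1$, and Lemma 3(i) applies again.
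- If $\gamma_j=0$ and $E_j<1$, then $\sigma_j=1$ and all other selectors vanish. The $z$-gradient is $\nabla H_j+P_j\nabla E_j$. Its squared norm is at least $1/(5m^{t-1})$ by induction. ∎

*Proof of Theorem 2:* Given $M_0\in[1,3d^p]$, set

$$
m=\lceil M_0^{1/(2p)}\rceil,\qquad M=m^{2p},\qquad n_0=\lceil d^{1/3}\rceil,\qquad n=d-4pmn_0 .
$$

Then $M_0\le M\le4^pM_0$ and $m\le4\sqrt d$, so $n\ge d/2$ for large $d$. Let $(H,E)$ be the pair of level $2p$ on $\mathbb R^d$, with independent uniform secrets. It suffices to bound the error on average over the secrets. We prove the two terms separately.

**Stages.** The recursion is a tree whose nonroot nodes are words of length at most $2p$ over $\{1,\dots,2m\}$. Each such node owns a small block, and each leaf also owns a large block. The number of blocks is polynomial in $d$. Blocks are always evaluated at their rescaled coordinates.

A leaf $v$ contributes to $H$ the term $C_v=W_vP_v/M$. Here $P_v$ belongs to its large block, and $W_v$ is the product of the selectors on its path. We have $\sum_vW_v\le1$. By (13), there is $\Lambda\ge\Lambda_{2p}$, depending only on $p$, such that for every set $\mathcal A$ of leaves the sum $C_{\mathcal A}=\sum_{v\in\mathcal A}C_v$ satisfies

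$$
|C_{\mathcal A}|\le1/M,\qquad\|C_{\mathcal A}\|_*\le\Lambda.\tag{15}
$$

List the leaves with all digits at most $m$ lexicographically as $v_1,\dots,v_M$. A node *precedes* $v_r$ if it is not a prefix of $v_r$ and is smaller at the first differing digit. Let $\Theta_r$ collect the secrets of the nodes preceding $v_r$. Then $\Theta_{r+1}$ contains $\Theta_r$ and the secrets of $v_r$.

Call $x$ *$r$-quiet* if it is quiet for the large block of $v_r$ and for every small block outside $\Theta_r$. At such a point,

$$
E(x)=0,\qquad H(x)=H_r^0(x)+W_r^0(x)P_{v_r}(x)/M,\tag{16}
$$

where the functions $H_r^0$ and $W_r^0\in[0,1]$ are determined by $\Theta_r$. The last term is $C_{v_r}(x)$, and every other $C_v(x)$ is determined by $\Theta_r$.

To see this, move from $v_r$ up to the root. At the leaf, $H=P$ and $E=0$. At a step with digit $j\le m$, we have $\gamma_l=D_l=0$ for all $l\ge j$. Hence $\sigma_l=0$ for $l>j$, and $\sigma_j=\prod_{l<j}\gamma_l$. The term $E_jP_j$ vanishes by induction. The new gate vanishes because $\sum_l\gamma_l<m$. Terms with $l<j$ involve only preceding nodes.

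**The query term.** Put $f_i=H/\Lambda$ for all $i$, and let

$$
Q=NT,\qquad c_1=10^{-5},\qquad M_0=\max\Big\{1,\Big(\frac{8Q}{c_1d^2}\Big)^{1/3}\Big\},\qquad t_0=c_1n^2M^2 .
$$

Then $Q\le Mt_0/2$. Order all queries in one sequence, and append the output as a final point.

Consider an auxiliary run with a pointer $r$, initially one. When a point is submitted, increase $r$ until the point is quiet for the large block of $v_r$. Stop if $r$ exceeds $M$. Otherwise answer with the formula for $H$ in (16), divided by $\Lambda$, plus noise.

While the pointer is at most $r$, this run does not use the small secrets outside $\Theta_r$. By Lemma 3(ii) and a union bound, every point processed with pointer $r$ is $r$-quiet, except with total probability $\operatorname{poly}(d)\,e^{-n_0/1800}=o(1)$.

Call stage $r$ *short* if the pointer leaves $r$ after at most $t_0$ answers there. Condition on the protocol's seed, on $\Theta_r$, and on the history when the pointer reaches $r$. The large secret $\vartheta$ of $v_r$ is still uniform. Freeze the pointer, and let $Y$ be the next $\lfloor t_0\rfloor$ answers, or all remaining answers if there are fewer. The frozen run agrees with the auxiliary run until the pointer would move. A short stage therefore requires that one of at most $Q+1$ points determined by $Y$ is not quiet for $\vartheta$.

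Changing one coordinate of $\vartheta$ changes the mean of an answer by at most $2/(nM)$. By the chain rule, the two laws of $Y$ have relative entropy at most $2t_0/(nM)^2=2c_1$. The coordinates of $\vartheta$ are independent, so

$$
I(\vartheta;Y)\le\sum_{l=1}^nI(\vartheta_l;Y\mid\vartheta_{-l})\le2c_1n .
$$

If $Y$ were independent of $\vartheta$, the required event would have probability at most $2(Q+1)e^{-n/1800}\le e^{-n/2000}$. Data processing applied to its indicator gives, for large $d$,

$$
\Pr(\text{stage }r\text{ is short})\le\frac{2c_1n+\log2}{n/2000}\le\frac18 .
$$

Passing all $M$ stages with $Q\le Mt_0/2$ answers requires at least $M/2$ short stages. By Markov's inequality, this has probability at most $1/4$.

Thus, with probability at least $1/2$, the auxiliary run does not stop and (16) holds at all its points. On this event it equals the true run with the same noise, and $E(\hat x)=0$. Lemma 4 gives

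$$
\mathbb E\|\nabla F(\hat x)\|^2\ge\frac1{10\Lambda^2M}\ge c_p\min\Big\{1,\Big(\frac{d^2}{NT}\Big)^{1/3}\Big\}.
$$

**The round term.** Take $M_0=K+2$. Split the clients into sets $I_0,I_1$, each of size at least $N/3$. Let $\mathcal A_e=\{v_r:r\equiv e\bmod2\}$. For $i\in I_e$, put

$$
f_i=\frac1{4\Lambda}\Big[H-C_{\mathcal A_{1-e}}+\Big(\frac N{|I_e|}-1\Big)C_{\mathcal A_e}\Big].
$$

Then $F=H/(4\Lambda)$. By (15), $f_i\in\mathcal B_d$ and $|f_i-F|\le1/M\le1/K$.

If $r\not\equiv e$, the term $C_{v_r}$ cancels in $f_i$. At $r$-quiet points, $f_i$ then agrees with a function determined by $\Theta_r$.

For $i\in I_e$ and phase $t\le K+1$, let $r(i,t)$ be the member of $\{t,t+1\}$ that is not congruent to $e$. In an auxiliary run, answer client $i$ in phase $t$ with the function determined by $\Theta_{r(i,t)}$, plus noise.

All earlier phases use only $\Theta_t$. The queries of client $i$ in phase $t$ are therefore independent of the secrets outside $\Theta_{r(i,t)}$. The output is independent of the secrets outside $\Theta_{K+2}$.

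By Lemma 3(ii) and a union bound, with probability $1-o(1)$ every query is $r(i,t)$-quiet and the output is $(K+2)$-quiet. The auxiliary and true runs then coincide, and $E(\hat x)=0$. Lemma 4 gives

$$
\mathbb E\|\nabla F(\hat x)\|^2\ge\frac1{160\Lambda^2M}\ge\frac{c_p}K .
$$

Taking the harder of the two families and halving $c_p$ proves the theorem. ∎

## Appendix D. Convergence with Long Local Stages

*Proof of Theorem 3:* Constants may depend on the graph, $a$ and $\rho$. Put $\bar\alpha=\tau\alpha\le c\le1$. Let $\nabla\mathbf f(\phi)$ stack the vectors $\nabla f_i(\phi_i)$. By (2),

$$
v_k^t=\mu\big(\nabla\mathbf f(\phi_k^t)+b_k^t\big)+n_k^t,
$$

where $\|b_k^t\|\le C\mu$ and the $n_k^t$ are martingale differences with $\mathbb E\|n_k^t\|^2\le Cd^2$.

Set $g_k=\Pi\nabla\mathbf f(\mathbf 1\bar x_k)$ and $\tilde\lambda_k=\lambda_k+(\bar\alpha/a)g_k$. Define the finite quantities

$$
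\begin{aligned}
X_k&=\mathbb E\big[\|\Pi x_k\|^2+\|\tilde\lambda_k\|^2\big],&Y_k&=\max_{0\le t\le\tau}\mathbb E\|\phi_k^t-\mathbf 1\bar x_k\|^2,\\
G_k&=\frac1\tau\sum_{t<\tau}\mathbb E\|\nabla F(\bar\phi_k^t)\|^2,&Z&=\mu^2+d^2\alpha/\mu^2 .
\end{aligned}
$$

**Local drift.** Since $\beta=a/\bar\alpha$, summing (1) gives

$$
\phi_k^t=x_k-t\alpha\big[\beta(\rho L_{\mathcal G}x_k+\tilde\lambda_k)+\mathbf 1\nabla F(\bar x_k)\big]+e_k^t,\tag{17}
$$

where

$$
e_k^t=-\sum_{s<t}\Big[\alpha\big(\nabla\mathbf f(\phi_k^s)-\nabla\mathbf f(\mathbf 1\bar x_k)+b_k^s\big)+\eta n_k^s\Big].
$$

We have $\tau\eta^2=\bar\alpha\alpha/\mu^2$. Smoothness and the orthogonality of martingale differences therefore give $\mathbb E\|e_k^t\|^2\le C(\bar\alpha^2Y_k+Z)$. Also $\mathbb E\|\nabla F(\bar x_k)\|^2\le2G_k+2Y_k$ and $t\alpha\beta\le a$. Thus (17) implies

$$
Y_k\le C\big(X_k+\bar\alpha^2G_k+\bar\alpha^2Y_k+Z\big).\tag{18}
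$$

**Disagreement.** Equations (1) and (17) give

$$
\begin{aligned}
\Pi x_{k+1}&=(I-a\rho L_{\mathcal G})\Pi x_k-a\tilde\lambda_k+\Pi e_k^\tau,\\
\tilde\lambda_{k+1}&=\tfrac\rho2L_{\mathcal G}\Pi x_k+\tilde\lambda_k+(\bar\alpha/a)(g_{k+1}-g_k).
\end{aligned}
$$

Both variables have zero network average. On that subspace, the homogeneous system is Schur stable when $0<a\rho\|L_{\mathcal G}\|<8/3$ [1, Lemma 3]. Its powers thus decay geometrically, with constants independent of $d$.

Smoothness gives $\mathbb E\|g_{k+1}-g_k\|^2\le Y_k$. Applying (3) to $f_i+1$ gives $\|\nabla f_i\|\le2$, so $X_0\le C$. With all sums taken over $k<K$, Young's convolution inequality yields

$$
\sum X_k\le C\Big(1+\bar\alpha^2\sum Y_k+KZ\Big).
$$

Combining this with (18) and taking $c$ small gives

$$
\sum(X_k+Y_k)\le C\Big(1+\bar\alpha^2\sum G_k+KZ\Big).\tag{19}
$$

**Descent.** The average obeys $\bar\phi_k^{t+1}=\bar\phi_k^t-\eta\bar v_k^t$. Smoothness and (2) give

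$$
\mathbb EF(\bar\phi_k^{t+1})\le\mathbb EF(\bar\phi_k^t)-\frac\alpha2\mathbb E\|\nabla F(\bar\phi_k^t)\|^2+C\alpha(Y_k+Z).
$$

Sum over $k$ and $t$, and use $|F|\le1$:

$$
\frac1K\sum G_k\le\frac4{T\alpha}+\frac CK\sum Y_k+CZ .
$$

Insert (19) and decrease $c$ to absorb the term $\bar\alpha^2\sum G_k$. Since $1/K\le1/(T\alpha)$, this bounds $K^{-1}\sum G_k$ by $C(1/(T\alpha)+Z)$. By (19), the same bound holds for $K^{-1}\sum X_k$. The sum of these two averages dominates $\mathcal S_K$.

For the stated parameters, $Z=2d\sqrt\alpha\le2(d^2/T)^{1/3}$ and $1/(T\alpha)\le(d^2/T)^{1/3}+1/(cK)$. ∎
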